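\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\CPTE}{\mathrm{CPTE}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\title{Sharp Sensitivity Bounds for Preference-based\\ Conditional Treatment Effects and Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Preference Treatment Effect (CPTE) compares two different units with the same features. Parnas, Even, Josse and Shalit proved that it equals the corresponding within-unit effect when every structural treatment effect modifier is observed. We determine how far apart the two can be otherwise. Let $\rho$ be the conditional maximal correlation of the potential outcomes. For every totally ordered outcome, the gap is at most $\beta(\CPTE)\,\rho\,(2+\pi^{-1}\log(1/\rho))$, for an explicit function $\beta\le1$. The leading constant is optimal at every value of the CPTE. We also find the leading term of the identified interval for each observed law. For Pareto comparisons of $d$ endpoints, the worst-case gap is asymptotic to $\rho\log^d(1/\rho)/(d!\,\pi^d)$. Finally, we estimate the sharp bounds uniformly in $\rho$ and obtain the asymptotic minimax regret of treatment rules.
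\end{abstract}

\section{Introduction}

A patient choosing between two treatments wants to know how likely she is to do better under the first than under the second. A trial, however large, answers another question: how likely a treated patient is to do better than a \emph{different}, untreated patient with the same recorded features. The Win Ratio and Generalized Pairwise Comparisons \cite{pocock,buyse} rest on comparisons between different patients. The two answers can disagree enough to reverse a recommendation \cite{hand,even}.

Parnas, Even, Josse and Shalit \cite{parnas} call the first quantity the conditional Individual Treatment Effect (ITE) and the second the Conditional Preference Treatment Effect (CPTE). Their Theorem~1 states that the two are equal if the features contain all \emph{structural treatment effect modifiers}. This condition is very restrictive: for the probability of benefit, it forces the CPTE to be $0$ or $1$. They leave open how close the two quantities are when it fails. They also observe, in simulations, that dependence between potential outcomes distorts policy evaluation far more than policy learning.

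This paper replaces their equality by a sharp inequality that allows hidden modifiers of any type and dimension. Their strength is measured by one number, the maximal correlation $\rho$ that they induce between the potential outcomes. With continuous outcomes the resulting error is not linear in $\rho$. It has order $\rho\log(1/\rho)$ for a total order and $\rho\log^d(1/\rho)$ for a $d$-dimensional partial order, and we find the leading constants.

\textbf{Related work.}
Three lines of work are relevant: \textit{(i)} bounds that use only the marginal laws, \textit{(ii)} sensitivity analyses for the dependence between potential outcomes, and \textit{(iii)} norms of triangular matrices.

Without restrictions on the dependence, sharp bounds on the probability of benefit are classical \cite{makarov,fan,lu}. They correspond to $\rho=1$ below. Mandel and Rodan \cite{mandel} show that the usual notions of positive dependence do not make the value under independence a lower bound.

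The closest earlier result is that of Wu, Ding, Geng and Liu \cite{wu}, who give sharp bounds for \emph{binary} outcomes under a constraint on the Pearson correlation. For binary outcomes its absolute value is the maximal correlation, so our model extends theirs with a symmetric range. For ordinal and continuous outcomes, He and Li \cite{he} and Chaoge et al.\ \cite{chaoge} vary the parameter of a given copula family. Loginov \cite{loginov} finds the first-order worst-case bias of the independence assumption for ordinal tables under weak Gaussian dependence, which is linear in the correlation. We assume no copula family and no finite outcome space. To our knowledge, neither the order nor the constant of the error was known in this generality.

Our proofs borrow several tools. The logarithmic cost of triangular truncation, and its constant $1/\pi$, are known from operator theory \cite{kwapien,angelos}. We use the standard square-root factorization of the triangular all-ones matrix; see \cite{henzinger}. Powers of the logarithm appear in the factorization norms of dominance matrices \cite{matousek}, and our recursion follows range trees \cite{bentley}. Trading a logarithmic sum against a discretization error is the idea of the Erd\H os--Tur\'an inequality \cite{erdos}. Related logarithmic losses occur for acyclic subgraphs \cite{charikar} and between mixing coefficients \cite{peyre}. The policy bound uses a standard margin argument \cite{audibert}.

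\textbf{Outline of the paper and contributions.}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:effects} contains the main inequality (Theorem~\ref{thm:main}), the asymptotic identified interval for each observed law (Theorem~\ref{thm:local}), and the extension to several endpoints (Theorem~\ref{thm:pareto}). Section~\ref{sec:estimation} estimates the sharp bounds by matching (Theorem~\ref{thm:estimation}). Section~\ref{sec:policy} treats policies (Theorem~\ref{thm:policy}). All proofs are in the appendices.

\section{Setting}\label{sec:setting}

\textbf{Causal assumptions.}
The data are i.i.d.\ triples $(X_i,T_i,Y_i)$, with $T_i\in\{0,1\}$. The potential outcomes $Y_i(0),Y_i(1)$ take values in a Polish space $\cY$. The following is assumed throughout.

\begin{assumption}\label{hyp:causal}
$Y_i=Y_i(T_i)$, the pair $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, and $\Prob(T_i=1\mid X_i)$ is bounded away from $0$ and $1$.
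\end{assumption}

Fix a feature value $x$. Given $X_i=x$, let $P_x$ be the law of $(Y_i(1),Y_i(0))$, and let $\mu,\nu$ be its two marginals. The data identify $\mu$ and $\nu$, and are compatible with every coupling of them. We write $P(\phi)$ for $\int\phi\,dP$.

\textbf{Preference-based framework.}
A preference function is a bounded Borel map $(y,y')\mapsto w(y|y')$. The conditional ITE and the CPTE of \cite{parnas} are
\[
\theta(x)=P_x(w),\qquad \CPTE(x)=(\mu\otimes\nu)(w).
\]

\begin{definition}[Ordered preference]
We call $w$ \emph{ordered} if
\[
w(y|y')=\one\{y\succ y'\}+\lambda\one\{y\sim y'\}
\]
for some $\lambda\in[0,1]$ and some complete, transitive Borel relation $\succeq$, with strict part $\succ$ and ties $\sim$.
\end{definition}

This covers the probability of benefit, or PNS ($\cY=\R$, $\lambda=0$), and the lexicographic win function on $\R^d$ ($\lambda=1/2$).

\section{Conditional Effects}\label{sec:effects}

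\subsection{Definition of the sensitivity model}

The \emph{maximal correlation} $\mc(P)$ of a coupling $P$ is the supremum of $\operatorname{Corr}(a(Y(1)),b(Y(0)))$ over nonconstant square-integrable $a,b$ \cite{renyi}. It is zero if a marginal is degenerate. Write $\Delta=P-\mu\otimes\nu$, and write $ab$ for $(y,y')\mapsto a(y)b(y')$. Then $\mc(P)\le\rho$ if and only if
\begin{equation}\label{eq:mc}
|\Delta(ab)|\le\rho\,\|a\|\,\|b\|\qquad\text{for all }a\in L^2(\mu),\ b\in L^2(\nu).
\end{equation}
Transforming each coordinate separately, possibly using its own independent noise, does not increase $\mc$. Indeed, conditional expectations contract $L^2$ norms.

The parameter $\rho$ measures the strength of the omitted modifiers. Suppose that the potential outcomes are independent given $X_i$ and a hidden variable $U_i$. Given $X_i=x$, let $r_t^2$ be the largest share of the variance of any function of $Y_i(t)$ that $U_i$ explains. Since $\operatorname{Cov}(a,b)=\operatorname{Cov}(\E[a\mid U_i],\E[b\mid U_i])$, we have $\mc(P_x)\le r_0r_1$.

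\begin{definition}[Sharp bounds]
For $\rho\in[0,1]$, let $\Pi_\rho$ be the set of couplings of $\mu,\nu$ that satisfy \eqref{eq:mc}. Define
\begin{align*}
\theta^+(\rho)&=\sup_{P\in\Pi_\rho}P(w), & G^+(\rho)&=\theta^+(\rho)-\CPTE(x),\\
\theta^-(\rho)&=\inf_{P\in\Pi_\rho}P(w), & G^-(\rho)&=\CPTE(x)-\theta^-(\rho).
\end{align*}
\end{definition}

The set $\Pi_\rho$ is convex and contains $\mu\otimes\nu$. Under $\mc(P_x)\le\rho$, the identified set of $\theta(x)$ is therefore an interval that contains $\CPTE(x)$ and has endpoints $\theta^\pm(\rho)$.

\subsection{Distance between $\CPTE(x)$ and the conditional ITE}

Logarithms are natural. Put $\ell(0)=0$ and
\[
\ell(\rho)=\rho\Big(2+\frac1\pi\log\frac1\rho\Big),\qquad
\beta(q)=\inf_{t>0}\sqrt{\big(1+t\min(q,1-q)\big)\frac{\log(1+t)}{t}}.
\]
The function $\beta$ is concave on $[0,1]$, being an infimum of concave functions. It satisfies $\beta\le1$ and $\beta(0)=\beta(1)=0$. Taking $t=1/q$ gives $\beta(q)^2\le2q\log(1+1/q)$. Let $q_\succ$ and $q_\succeq$ be the probabilities of $\{y\succ y'\}$ and $\{y\succeq y'\}$ under $\mu\otimes\nu$.

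\begin{theorem}\label{thm:main}
Let $w$ be ordered and $\mc(P_x)\le\rho$. Then
\begin{equation}\label{eq:main}
|\theta(x)-\CPTE(x)|\le\big[(1-\lambda)\beta(q_\succ)+\lambda\beta(q_\succeq)\big]\,\ell(\rho)
\le\beta\big(\CPTE(x)\big)\,\ell(\rho).
\end{equation}
For the usual order on $\R$, the bound is sharp in two senses.
\begin{enumerate}
\item[(i)] For every $q\in(0,1)$ there are $\mu,\nu$ with $\CPTE(x)=q$ and $G^\pm(\rho)/(\beta(q)\ell(\rho))\to1$ as $\rho\to0$.
\item[(ii)] If $\mu=\nu$ is uniform on $[0,1]$, then $\ell(\rho)-2\rho\le G^\pm(\rho)\le\ell(\rho)$ for every $\rho\in[0,1]$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. No regularity of $\mu,\nu$ is needed.

\textit{How does this relate to Theorem~1 of \cite{parnas}?}
That theorem assumes that $\E[w(Y_i(1)|Y_j(0))\mid Z_i,Z_j]$ is constant given $X_i=X_j=x$. Here $Z_i$ lists all endogenous and exogenous variables of unit $i$, so it determines both potential outcomes. For $i\ne j$, the assumption thus says that $w$ is constant $\mu\otimes\nu$-almost everywhere. For ordered $w$ the bracket in \eqref{eq:main} is then zero, and we recover their conclusion for every $\rho$. The other sufficient condition noted in \cite{parnas}, conditional independence of the potential outcomes, is the case $\rho=0$. So the error is bounded by a product of two factors, each of which vanishes under one of the two known conditions.

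The constant $\beta$ uses only the value of the CPTE. We next find the constant for each observed law. Let $\bar\mu=(\mu+\nu)/2$, let $H(y)=\bar\mu\{z:z\prec y\}$, and let $[y]$ be the tie class of $y$. With independent uniform variables $V_0,V_1$, define the pooled ranks
\begin{equation}\label{eq:ranks}
R_1=H(Y(1))+\tfrac12V_1\mu[Y(1)],\qquad
R_0=H(Y(0))+\tfrac12\mu[Y(0)]+\tfrac12V_0\nu[Y(0)].
\end{equation}
They have densities $f_1,f_0$ (Lemma~\ref{lem:rank}). The \emph{rank affinity} $A(x)=\int_0^1\sqrt{f_1f_0}$ is identifiable.

\begin{theorem}\label{thm:local}
For every ordered $w$ and all $\mu,\nu$, as $\rho\to0$,
\[
G^\pm(\rho)=\Big(\frac{A(x)}\pi+o(1)\Big)\rho\log\frac1\rho.
\]
For the usual order on $\R$, $A(x)=\int\sqrt{d\mu'\,d\nu'}$, where $\mu',\nu'$ are the non-atomic parts of $\mu,\nu$.
\end{theorem}

Hence no bound linear in $\rho$ is valid once the continuous parts of the two arms overlap. A lexicographic hierarchy costs at most one logarithm, however many endpoints it has. Other ways of combining endpoints cost more.

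\begin{theorem}\label{thm:pareto}
Let $\cY=\R^d$ with $d\ge1$ fixed, and let $\rho\to0$.
\begin{enumerate}
\item[(i)] For the Pareto preference $w(y|y')=\prod_{l=1}^d\one\{y_l>y_l'\}$,
\[
\sup_{\mu,\nu}G^\pm(\rho)=\frac{1+o(1)}{d!\,\pi^d}\,\rho\log^d\frac1\rho.
\]
\item[(ii)] For the same preference, if $\mu,\nu$ have Lebesgue densities $f,g$, then
\[
G^\pm(\rho)=\frac{\int\sqrt{fg}+o(1)}{d!\,\pi^d}\,\rho\log^d\frac1\rho.
\]
\item[(iii)] For the hierarchical preference with clinical thresholds $\tau_1,\dots,\tau_d>0$ \cite{buyse},
\[
w(y|y')=\sum_{k=1}^d\one\{y_k>y_k'+\tau_k\}\prod_{l<k}\one\{|y_l-y_l'|\le\tau_l\},
\]
the quantity $\sup_{\mu,\nu}G^\pm(\rho)$ has exact order $\rho\log^d(1/\rho)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:local} and~\ref{thm:pareto} are proved in Appendix~\ref{app:asymptotic}.

Continuous preferences are simpler, and only require the duality between the operator and trace norms. For a bounded kernel $\phi$, define its centered version
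\[
\phi^c(y,y')=\phi(y,y')-\nu(\phi(y,\cdot))-\mu(\phi(\cdot,y'))+(\mu\otimes\nu)(\phi).
\]
Let $N(x)\in[0,\infty]$ be the sum of the singular values of the integral operator $L^2(\nu)\to L^2(\mu)$ with kernel $w^c$.

\begin{proposition}\label{prop:continuous}
If $w$ is bounded and continuous, then $G^\pm(\rho)\le N(x)\rho$ for $\rho>0$, and $G^\pm(\rho)/\rho\to N(x)$ as $\rho\to0$. If $\cY$ is finite, then $G^\pm(\rho)=N(x)\rho$ for all small $\rho$.
\end{proposition}

The hypothesis of \cite{parnas} gives $N(x)=0$, so their equality is again a special case.

\subsection{Examples}

\textbf{Binary PNS.}
With success probabilities $p_1,p_0$, we have $w^c=-(y-p_1)(y'-p_0)$. Thus $N(x)=\sqrt{p_1(1-p_1)p_0(1-p_0)}$, which is the slope found in \cite{wu}.

\textbf{Gaussian outcomes.}
If $\mu=\mathcal N(m,1)$ and $\nu=\mathcal N(0,1)$, then $A(x)=e^{-m^2/8}$. A Gaussian copula with small correlation $\rho$ moves the probability of benefit by $O(\rho)$, and not at all if $m=0$. By Theorem~\ref{thm:local}, other couplings with the same maximal correlation move it by about $e^{-m^2/8}\rho\log(1/\rho)/\pi$. A Gaussian sensitivity analysis therefore understates the worst-case error by an unbounded factor.

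\textbf{Unstructured preferences.}
No analogue of \eqref{eq:main} holds for all $w$. Let $\mu=\nu$ be uniform on the nonzero vectors of $\mathbb F_2^m$, and let $w\in\{0,1\}$ be the inner product modulo $2$. The matrix of $w$ has row sums $2^{m-1}$ and Gram matrix $2^{m-2}(I+J)$, where $J$ is the all-ones matrix. The uniform law on $\{w=1\}$ thus has maximal correlation $2^{-m/2}$. It gives $\theta=1$, while the CPTE tends to $1/2$.

\section{Estimation of the Sharp Bounds}\label{sec:estimation}

For real outcomes, the exact endpoints $\theta^\pm(\rho)$ can be estimated at every $\rho$. Take the $k$ nearest neighbors of $x$ in each arm, breaking distance ties by index. Let $\hat\theta^+(\rho)$ and $\hat\theta^-(\rho)$ be the maximum and the minimum of
\[
\sum_{i,j}\Gamma_{ij}\,w(Y_i|Y_j),
\]
where $i$ runs over the treated neighbors and $j$ over the control neighbors. The optimization is over nonnegative matrices $\Gamma$ with all row and column sums $1/k$ and $\|k\Gamma-J/k\|_{\rm op}\le\rho$. These are semidefinite programs. At $\rho=0$ both return the distributional $k$-NN estimator of \cite{parnas}.

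Let $F_{t,x}$ be the distribution function of $Y_i(t)$ given $X_i=x$, and $\hat F_t$ the empirical distribution function of the neighbors in arm $t$.

\begin{theorem}\label{thm:estimation}
Let $w$ be ordered, for the usual order on $\R$. Then
\[
\sup_{\rho\in[0,1]}|\hat\theta^\pm(\rho)-\theta^\pm(\rho)|\le\|\hat F_1-F_{1,x}\|_\infty+\|\hat F_0-F_{0,x}\|_\infty.
\]
Suppose also that $\|F_{t,x}-F_{t,x'}\|_\infty\le\omega(\|x-x'\|)$ for a nondecreasing $\omega$, and let $r$ be the largest distance from $x$ to a selected neighbor. Given all features and treatments, with probability at least $1-p$ the right side is at most
\[
2\omega(r)+\frac2k+\sqrt{\frac{2\log(4k/p)}k}.
\]
\end{theorem}

\section{Preference-based Policies}\label{sec:policy}

Let $w$ be ordered. Let $q_L(x)$ and $\theta_L(x)$ be the CPTE and the conditional ITE with the two arms exchanged, and put $\delta=\CPTE-q_L$. A policy is a measurable map $\xi$ from features to $\{0,1\}$. The value studied in \cite{parnas} is
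\[
V(\xi)=\E[\xi(X)\CPTE(X)+(1-\xi(X))q_L(X)],
\]
which is maximized by $\xi^\star=\one\{\delta>0\}$. The within-unit value and regret are
\[
V_{\rm ind}(\xi)=\E[\xi(X)\theta(X)+(1-\xi(X))\theta_L(X)],\qquad
\operatorname{Reg}(\xi)=\sup_{\xi'}V_{\rm ind}(\xi')-V_{\rm ind}(\xi).
\]

\begin{theorem}\label{thm:policy}
Suppose that $\mc(P_x)\le\rho$ for almost every $x$. Then $|V(\xi)-V_{\rm ind}(\xi)|\le\ell(\rho)$ for every $\xi$. If also $\Prob(|\delta(X)|\le t)\le Ct^\alpha$ for all $t>0$, where $C\ge1$ and $\alpha>0$, then
\begin{equation}\label{eq:regret}
\operatorname{Reg}(\xi^\star)\le\frac{C}{1+\alpha}\big(2\ell(\rho)\big)^{1+\alpha}.
\end{equation}
Conversely, for all such $C,\alpha$ there is an observed law with real outcomes that satisfies this margin condition and has the following property. For every policy, some compatible joint law with $\mc(P_x)\le\rho$ for all $x$ makes its regret at least $1-o(1)$ times the right side of \eqref{eq:regret}. The $o(1)$ is as $\rho\to0$ and does not depend on the policy.
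\end{theorem}

The CPTE rule is thus asymptotically minimax among deterministic policies, including the constant, although it does not use $\rho$. Its regret is of smaller order than the worst-case evaluation error. This agrees with the simulations of \cite{parnas}.

\section{Conclusion}

The equality between the CPTE and the conditional ITE is the degenerate case of an inequality that allows arbitrary hidden modifiers. We found its order and leading constant for total orders, Pareto comparisons and continuous preferences. The second-order constant $2$ in $\ell$ is not optimized, and at a fixed $\rho$ we obtain the exact bounds through a semidefinite program rather than a formula. Like any parameter of the joint law of the potential outcomes, $\rho$ must be chosen from subject knowledge.

\appendix

\section{Two lemmas}

The case $\rho=0$ is independence, so we take $\rho\in(0,1]$ and write $L=\log(1/\rho)$.

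\begin{lemma}[Weighted comparisons]\label{lem:key}
Let $P$ be a coupling of probability measures $\mu,\nu$ on two measurable spaces, with $\mc(P)\le\rho$. Let
\[
W(y,y')=\prod_{l=1}^d\one\{\varphi_l(y)>\psi_l(y')\}
\]
for real measurable functions $\varphi_l,\psi_l$. Then, for all nonnegative $a\in L^2(\mu)$ and $b\in L^2(\nu)$,
\[
|\Delta(abW)|\le\Lambda_d(\rho)\,\|a\|\,\|b\|.
\]
Here $\Lambda_d(\rho)$ depends only on $d$ and $\rho$. We have $\Lambda_0(\rho)=\rho$, $\Lambda_1(\rho)=\ell(\rho)$, and
\[
\Lambda_d(\rho)=(1+o(1))\frac{\rho L^d}{d!\,\pi^d}\qquad\text{as }\rho\to0.
\]
\end{lemma}

\begin{proof}
The case $d=0$ is \eqref{eq:mc}. We may assume that every $\varphi_l$ and $\psi_l$ has an atomless law. To see this, attach independent uniform variables $V,V'$ to the two coordinates, and use $\varphi_l-\varepsilon V$ and $\psi_l+\varepsilon V'$. The new $W$ converges pointwise to the old one as $\varepsilon\downarrow0$. Dominated convergence applies, because $ab$ is integrable under both $P$ and $\mu\otimes\nu$.

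\textbf{Step 1: a nonnegative factorization.}
Let $c_k=4^{-k}\binom{2k}k$ for $k\ge0$, and $c_k=0$ for $k<0$. Since $\sum_kc_kz^k=(1-z)^{-1/2}$, for $i,j\in\{1,\dots,K\}$ we have
\[
\one\{i\ge j\}=\sum_{k=1}^Kc_{i-k}c_{k-j},\qquad
\one\{i>j\}=\sum_{k=1}^Kc_{i-k}c_{k-j-1}.
\]
Wallis' inequality $c_k^2\le1/(\pi k)$ and the bound $\sum_{1\le k<K}1/k\le\log K+0.58$ give
\[
\sum_{k=0}^{K-1}c_k^2\le\gamma_K:=1.2+\frac{\log K}\pi.
\]
Now let $i=i(y)$ and $j=j(y')$ be measurable labels in $\{1,\dots,K\}$. Each of the two indicators has the form $\sum_ku_k(y)v_k(y')$, with $u_k,v_k\ge0$, $\sum_ku_k^2\le\gamma_K$ and $\sum_kv_k^2\le\gamma_K$. By Cauchy--Schwarz,
\begin{equation}\label{eq:factor}
\sum_k\|au_k\|\,\|bv_k\|\le\gamma_K\|a\|\,\|b\|.
\end{equation}

\textbf{Step 2: one comparison.}
Cut $\R$ into $K$ consecutive intervals, each of mass $2/K$ under the sum of the laws of $\varphi_1$ and $\psi_1$. Let $i(y)$ and $j(y')$ label the intervals containing $\varphi_1(y)$ and $\psi_1(y')$. Then $\one\{i>j\}\le W\le\one\{i\ge j\}$. As $ab\ge0$, setting $e=(\mu\otimes\nu)(ab\one\{i=j\})$ gives
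\[
\Delta(ab\one\{i>j\})-e\le\Delta(abW)\le\Delta(ab\one\{i\ge j\})+e.
\]
Since $\sqrt{\mu(i=k)\nu(j=k)}\le1/K$, two applications of Cauchy--Schwarz give
\[
e\le\frac1K\sum_k\|a\one\{i=k\}\|\,\|b\one\{j=k\}\|\le\frac{\|a\|\,\|b\|}K.
\]
By \eqref{eq:mc} and \eqref{eq:factor}, the lemma holds with the constant $\rho\gamma_K+1/K$. Choose $K=\lceil\pi/\rho\rceil\le(\pi+1)/\rho$. The constant is then at most
\[
\rho\Big(1.2+\frac{1+\log(\pi+1)}\pi+\frac L\pi\Big)\le\ell(\rho).
\]

\textbf{Step 3: several comparisons.}
Fix $K\ge2$. Put $\gamma=2+\pi^{-1}\log K$ and $p_0=\lceil L/\log K\rceil$, so that $K^{-p_0}\le\rho$. Say that a nonnegative pair $(a,b)$ has \emph{size $p$} if
\[
\mu(a>0)+\nu(b>0)\le2K^{p-p_0}.
\]
Every pair has size $p_0$. Let $W_m$ be the product of the first $m$ comparisons. Let $D_m(p)$ be the best constant in $|\Delta(abW_m)|\le D_m(p)\|a\|\|b\|$ over pairs of size $p$.

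We have $D_0(p)\le\rho$. For a pair of size $0$, Cauchy--Schwarz gives $(\mu\otimes\nu)(ab)\le\rho\|a\|\|b\|$, and then \eqref{eq:mc} gives $P(ab)\le2\rho\|a\|\|b\|$. Since $0\le W_m\le1$, it follows that $D_m(0)\le2\rho$.

Let $m,p\ge1$, and let $(a,b)$ have size $p$. Restrict $\mu$ to $\{a>0\}$ and $\nu$ to $\{b>0\}$. Cut $\R$ into $K$ consecutive intervals of equal mass under the sum of the images of these restrictions by $\varphi_m$ and $\psi_m$. With the corresponding labels,
\[
W_m=\one\{i>j\}W_{m-1}+\sum_{k=1}^K\one\{i=j=k\}W_m.
\]
In the first term, the pairs $(au_k,bv_k)$ have size $p$. In the second, the pairs $(a\one\{i=k\},b\one\{j=k\})$ have size $p-1$. So \eqref{eq:factor} and Cauchy--Schwarz yield
\[
D_m(p)\le\gamma D_{m-1}(p)+D_m(p-1).
\]
Since $\gamma\ge2$, induction and Pascal's rule give $D_m(p)\le\rho\gamma^m\binom{p+m}m$.

For $d\ge2$, take $K=\lceil e^{\sqrt L}\rceil+1$ and $\Lambda_d(\rho)=\rho\gamma^d\binom{p_0+d}d$. Then $\gamma=\sqrt L/\pi+O(1)$ and $p_0=\sqrt L+O(1)$, which gives the stated asymptotics.
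\end{proof}

\begin{lemma}[Ranks]\label{lem:rank}
The ranks \eqref{eq:ranks} have densities with $f_1+f_0=2$ on $[0,1]$. Under every coupling,
\begin{equation}\label{eq:sandwich}
\one\{R_1>R_0\}\le\one\{Y(1)\succ Y(0)\}\le\one\{R_1\ge R_0\}.
\end{equation}
Under the independent coupling, all three terms have mean $q_\succ$.
\end{lemma}

\begin{proof}
Toss a fair coin $S$. Draw $Y$ from $\mu$ if $S=1$ and from $\nu$ if $S=0$, and draw an independent uniform $V$. Order the triples $Z=(Y,S,V)$ first by outcome, then by placing $S=0$ above $S=1$, and then by $V$. Let $F(z)$ be the probability that $Z$ is strictly below $z$. By construction, $R_t=F(Y(t),t,V_t)$.

Independent copies of $Z$ are almost surely untied. Hence $\E F(Z)^m$ is the probability that the first of $m+1$ copies is the largest, which is $1/(m+1)$. These moments show that $F(Z)$ is uniform. Its law is the average of those of $R_1$ and $R_0$, which proves the first claim.

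The treated triple is above the control triple when $Y(1)\succ Y(0)$, and below it otherwise. As $F$ is nondecreasing, \eqref{eq:sandwich} follows. Finally, independent variables with densities are almost surely unequal.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: real variables with densities.}
Let $R_1,R_0$ be any real variables with marginal densities and maximal correlation at most $\rho$. Let $q$ be the probability of $\{R_1>R_0\}$ under independence, and let $F$ be the distribution function of $R_1$. For $t>0$, put
\[
h(r)=\frac1{1+t(1-F(r))}.
\]
This function is nondecreasing, with values in $[1/(1+t),1]$. Since $F(R_1)$ is uniform and $\E[1-F(R_0)]=q$,
\[
\E\,h(R_1)=\frac{\log(1+t)}t,\qquad \E\frac1{h(R_0)}=1+tq.
\]
For $s\in[0,1]$, let $a_s=\one\{s\le h(R_1)\}$ and $b_s=\one\{s\le h(R_0)\}/h(R_0)$. On $\{R_1>R_0\}$ we have $\int_0^1a_sb_s\,ds=1$. Fubini's theorem, Lemma~\ref{lem:key} and Cauchy--Schwarz now give
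\begin{align}
|\Delta(\one\{R_1>R_0\})|&\le\ell(\rho)\int_0^1\|a_s\|\,\|b_s\|\,ds\notag\\
&\le\ell(\rho)\sqrt{\E\,h(R_1)\;\E[1/h(R_0)]}
=\ell(\rho)\sqrt{(1+tq)\frac{\log(1+t)}t}.\label{eq:tilt}
\end{align}
Applying this to $(R_1+\varepsilon,R_0)$ and letting $\varepsilon\downarrow0$ gives the same bound for $\{R_1\ge R_0\}$. Next apply both bounds to $(-R_1,-R_0)$ and take complements. This shows that $q$ may be replaced by $1-q$ in \eqref{eq:tilt}, for both events. Optimizing over $t$ gives
\begin{equation}\label{eq:both}
|\Delta(\one\{R_1>R_0\})|\le\beta(q)\ell(\rho),\qquad
|\Delta(\one\{R_1\ge R_0\})|\le\beta(q)\ell(\rho).
\end{equation}

\textbf{Step 2: ordered preferences.}
The ranks \eqref{eq:ranks} have maximal correlation at most $\rho$. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:sandwich2}
\Delta(\one\{R_1>R_0\})\le\Delta(\one\{y\succ y'\})\le\Delta(\one\{R_1\ge R_0\}).
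\end{equation}
With \eqref{eq:both}, this gives $|\Delta(\one\{y\succ y'\})|\le\beta(q_\succ)\ell(\rho)$. Reversing the order and taking complements gives $|\Delta(\one\{y\succeq y'\})|\le\beta(q_\succeq)\ell(\rho)$. Since
\[
w=(1-\lambda)\one\{y\succ y'\}+\lambda\one\{y\succeq y'\},
\]
the first inequality in \eqref{eq:main} follows. The second follows from the concavity of $\beta$.

\textbf{Step 3: claim (i).}
For $t>0$, let $h(u)=1/(1+t(1-u))$ on $[0,1]$. Let $\mu$ be uniform, and let $\nu$ have distribution function $uh(u)$, whose density is $g=(1+t)h^2$. The CPTE is $q=\int_0^1uh(u)\,du$. It decreases continuously from $1/2$ to $0$ as $t$ runs over $(0,\infty)$. As in Step~1, $1+tq=\int g/h=(1+t)\int h$. Therefore
\[
\Big(\int\sqrt g\Big)^2=(1+t)\Big(\int h\Big)^2=(1+tq)\frac{\log(1+t)}t\ge\beta(q)^2.
\]
Theorem~\ref{thm:local}, whose proof does not use the present step, gives $G^\pm(\rho)/\ell(\rho)\to\int\sqrt g$. By \eqref{eq:main}, this positive limit must equal $\beta(q)$. For $q>1/2$, exchange the arms. For $q=1/2$, claim (ii) applies, and with \eqref{eq:main} it also shows that $\beta(1/2)=1$.

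\textbf{Step 4: claim (ii).}
The upper bound is \eqref{eq:main}. For the lower bound, let $r=1-\rho$ and consider the conjugate Poisson kernel
\[
Q(s)=2\sum_{k\ge1}r^k\sin(2\pi ks)=\frac{2r\sin(2\pi s)}{1-2r\cos(2\pi s)+r^2}.
\]
It has mean zero and satisfies $|Q|\le2r/(1-r^2)\le1/\rho$. Thus
\begin{equation}\label{eq:copula}
1\pm\rho\,Q(y-y')
\end{equation}
are densities on $[0,1]^2$ with uniform marginals. The Fourier coefficients of $Q$ have modulus at most $1$, so Parseval's identity gives \eqref{eq:mc}. Ties have probability zero, and
\[
\Delta(w)=\pm\rho\int_0^1(1-s)Q(s)\,ds=\pm\frac\rho\pi\sum_{k\ge1}\frac{r^k}k=\pm\frac\rho\pi\log\frac1\rho.
\]
This equals $\pm(\ell(\rho)-2\rho)$. \qed

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:pareto}}\label{app:asymptotic}

\subsection{Proof of Theorem~\ref{thm:pareto}}

\textbf{Step 1: upper bound in (ii).}
Partition each axis into finitely many intervals, and let $\mathcal B$ be the resulting grid of boxes. If $B\ne B'$, at least one coordinate comparison is constant on $B\times B'$. There, $w$ is either zero or a product of $d-1$ comparisons. Lemma~\ref{lem:key}, with $a=\one_B$ and $b=\one_{B'}$, gives
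\[
G^\pm(\rho)\le\Lambda_d(\rho)\sum_{B\in\mathcal B}\sqrt{\mu(B)\nu(B)}+|\mathcal B|^2\Lambda_{d-1}(\rho).
\]
For a fixed grid, the last term is $o(\rho L^d)$. Now take refining grids that generate the Borel sets. The sum tends to $\int\sqrt{fg}$, by martingale convergence applied to the bounded densities $d\mu/d\bar\mu$ and $d\nu/d\bar\mu$. This proves the upper bound.

\textbf{Step 2: a kernel of norm at most one.}
Let
\[
\kappa(u)=\frac{2u}{\pi(1+u^2)^2},
\]
which is minus the derivative of the Cauchy density. Then $|\kappa|\le1$ and $\int_0^\infty\kappa=1/\pi$. Its Fourier transform satisfies $|\hat\kappa(z)|=|z|e^{-|z|}$, so $\int_\R|\hat\kappa(e^{-s}z)|\,ds\le1$ for every $z$.

For small $\rho$, put $M=L-(d+1)\log L$. Let $\Sigma=\{s\in[0,\infty)^d:\sum_ls_l\le M\}$, a simplex of volume $v=M^d/d!$. Define the integrable function
\[
\Psi(t)=\int_\Sigma\prod_{l=1}^de^{s_l}\kappa(e^{s_l}t_l)\,ds,\qquad t\in\R^d.
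\]
Then $|\Psi|\le e^Mv$. Enlarging $\Sigma$ to $\R^d$ shows that
\[
|\hat\Psi(z)|\le\prod_l\int_\R|\hat\kappa(e^{-s}z_l)|\,ds\le1.
\]
By Plancherel's theorem, convolution with $\Psi$ is a contraction of $L^2(\R^d)$.

\textbf{Step 3: two couplings.}
Fix $\eta>0$ and let $E=\{f\ge\eta,\ g\ge\eta\}$. Put
\[
\zeta(y,y')=\frac{\Psi(y-y')}{\sqrt{f(y)g(y')}}\quad\text{on }E\times E,
\]
and $\zeta=0$ elsewhere. Step~2, applied to $a\sqrt f\one_E$ and $b\sqrt g\one_E$, gives
\begin{equation}\label{eq:zeta}
|(\mu\otimes\nu)(ab\zeta)|\le\|a\|\,\|b\|.
\end{equation}
The same bound holds for $\zeta^c$, because centering $\zeta$ amounts to centering $a$ and $b$. Moreover,
\[
\rho\,|\zeta^c|\le\frac{4\rho e^Mv}\eta=\frac{4v}{\eta L^{d+1}}\longrightarrow0.
\]
Hence $P^\pm=(1\pm\rho\zeta^c)\,\mu\otimes\nu$ belong to $\Pi_\rho$ for small $\rho$.

\textbf{Step 4: lower bound in (ii).}
Under $P^\pm$ we have $\Delta(w)=\pm\rho\,(\mu\otimes\nu)(w^c\zeta)$. The difference $w-w^c$ is a sum of three terms of the form $ab$ with $|a|,|b|\le1$. By \eqref{eq:zeta}, replacing $w^c$ by $w$ changes the integral by at most $3$.

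Let
\[
c(t)=\int(\sqrt f\one_E)(y+t)\,(\sqrt g\one_E)(y)\,dy.
\]
This function takes values in $[0,1]$, and it is continuous because translation is continuous in $L^2$. A change of variables gives
\[
(\mu\otimes\nu)(w\zeta)=\int_{(0,\infty)^d}\Psi(t)c(t)\,dt=\int_\Sigma I(s)\,ds,
\]
where
\[
I(s)=\int_{(0,\infty)^d}c(e^{-s_1}u_1,\dots,e^{-s_d}u_d)\prod_l\kappa(u_l)\,du.
\]
The function $I$ is bounded. By dominated convergence, it tends to $c(0)/\pi^d$ as $\min_ls_l\to\infty$. For any fixed $s_*$, the part of $\Sigma$ where $\min_ls_l\le s_*$ has volume $O(M^{d-1})$. Since $M/L\to1$, we obtain
\[
\liminf_{\rho\to0}\frac{G^\pm(\rho)}{\rho L^d}\ge\frac{c(0)}{d!\,\pi^d}=\frac{\int_E\sqrt{fg}}{d!\,\pi^d}.
\]
Letting $\eta\downarrow0$ proves (ii).

\textbf{Step 5: claims (i) and (iii).}
The upper bound in (i) is Lemma~\ref{lem:key} with $a=b=1$. The lower bound is (ii) with $f=g$.

For (iii), substitute
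\[
\one\{|y_l-y_l'|\le\tau_l\}=1-\one\{y_l>y_l'+\tau_l\}-\one\{-y_l>-y_l'+\tau_l\}.
\]
This writes $w$ as a fixed linear combination of products of at most $d$ comparisons, so Lemma~\ref{lem:key} gives the upper bound.

For the lower bound, let $(U,U')$ follow $P^\pm$ from Step~3, with both marginals uniform on $[0,1]^d$. Take the treated outcome with coordinates $\tau_l(1-U_l)$ and the control outcome with coordinates $-\tau_lU_l'$. Their difference in coordinate $l$ lies in $[0,2\tau_l]$, and it exceeds $\tau_l$ exactly when $U_l<U_l'$. Thus $w=1-\prod_l\one\{U_l\ge U_l'\}$. Since $P^\pm$ have densities, ties are null, and Step~4 gives gaps of order $\rho L^d$ in both directions. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

\textbf{Step 1: the case $\lambda=0$.}
Apply Theorem~\ref{thm:pareto}(ii) with $d=1$ to the marginal laws of $(R_1,R_0)$ and of $(-R_1,-R_0)$. Both pairs have affinity $A(x)$. Together with \eqref{eq:sandwich2}, this gives the upper bound.

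For the lower bound, build $\zeta$ as above from $f_1,f_0$. Give the pair $\big((Y(1),V_1),(Y(0),V_0)\big)$ the density $1\pm\rho\zeta^c(R_1,R_0)$ with respect to its independent coupling. The marginals are preserved. Condition \eqref{eq:mc} follows from the bound \eqref{eq:zeta} for $\zeta^c$, applied to $\E[a\mid R_1]$ and $\E[b\mid R_0]$. Under this law $R_1\ne R_0$ almost surely, so \eqref{eq:sandwich} is an equality. The gap is therefore the one computed in Step~4 above.

\textbf{Step 2: ties.}
It suffices to show that $|\Delta(\one\{y\sim y'\})|\le\rho$ on $\Pi_\rho$. Partition $\cY$ into cells of two types. The first type consists of the countably many tie classes of positive $\bar\mu$-mass. The remaining points form $K$ cells of the second type, according to which of $K$ equal subintervals of $[0,1]$ contains $H(y)$. At these points the pooled rank equals $H$, so each such cell has $\bar\mu$-mass at most $1/K$ by Lemma~\ref{lem:rank}. Every cell is a union of tie classes, and so
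\[
\sum_{B\text{ of the first type}}\one_{B\times B}\le\one\{y\sim y'\}\le\sum_{\text{all }B}\one_{B\times B}.
\]
For either sum, \eqref{eq:mc} bounds $|\Delta|$ by $\rho\sum_B\sqrt{\mu(B)\nu(B)}\le\rho$. The two sums differ by at most $1/K$ in $\mu\otimes\nu$-mean. Hence $|\Delta(\one\{y\sim y'\})|\le\rho+1/K$, and we let $K\to\infty$.

\textbf{Step 3: real outcomes.}
The ranks spread the atoms over intervals on which $(f_1,f_0)$ equals $(2,0)$ or $(0,2)$. These intervals contribute nothing to $A(x)$. The rest of the two rank laws are the images of $\mu',\nu'$ under $H$. The monotone map $H$ is injective outside countably many intervals of constancy, which are null for $\mu'+\nu'$. It therefore preserves their affinity. \qed

\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:continuous}}

Choose a totally bounded metric compatible with the topology of $\cY$, and refining finite Borel partitions whose mesh tends to zero. Let $w_m$ be the $\mu\otimes\nu$-average of $w$ on products of cells of the $m$th partition. For $\mu$-almost every $y$, all cells containing $y$ have positive $\mu$-mass, and likewise for $\nu$. By continuity, $w_m\to w$ on a product of two sets of full marginal measure. Thus $\Delta(w_m)\to\Delta(w)$ for every coupling.

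Write the finite singular value decomposition $w_m^c=\sum_k\sigma_ka_kb_k$, with $\sigma_k>0$, and put $N_m=\sum_k\sigma_k$. The functions $a_k,b_k$ are bounded and centered. The operator of $w_m^c$ is that of $w^c$ composed with two orthogonal projections, so $N_m\le N(x)$. The trace norm is lower semicontinuous under $L^2$ convergence of kernels, so $N_m\to N(x)$.

By \eqref{eq:mc}, $|\Delta(w_m)|=|\Delta(w_m^c)|\le\rho N_m$, which gives the upper bound. Conversely, for fixed $m$ and small $\rho$, the measures $(1\pm\rho\sum_ka_kb_k)\,\mu\otimes\nu$ lie in $\Pi_\rho$ and have $\Delta(w)=\pm\rho N_m$. This gives the limit. If $\cY$ is finite, then $w_m=w$ almost everywhere for large $m$, which gives the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:estimation}}

We first show that changing one marginal by $\varepsilon$ in Kolmogorov distance changes $\theta^\pm(\rho)$ by at most $\varepsilon$. Let $Y$ be one coordinate of a coupling in $\Pi_\rho$, with distribution function $F$, and let $\|F-\tilde F\|_\infty=\varepsilon$. Using independent noise, write $Y=F^{-1}(U)$ with $U$ uniform, and set
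\[
Y^\pm=\tilde F^{-1}\big((U\pm\varepsilon)\bmod1\big).
\]
Both variables have distribution function $\tilde F$. Substituting either for $Y$ does not increase the maximal correlation. On $\{U<1-\varepsilon\}$ we have $F(Y^+)\ge U$, so $Y^+\ge Y$. On $\{U>\varepsilon\}$ we have $\tilde F(Y)\ge U-\varepsilon$, so $Y^-\le Y$.

The function $w$ takes values in $[0,1]$ and is monotone in each argument. So one substitution lowers $\E w$ by at most $\varepsilon$, and the other raises it by at most $\varepsilon$. Exchanging $F$ and $\tilde F$ proves the claim.

The feasible matrices $\Gamma$ are exactly the couplings of two uniform indices with maximal correlation at most $\rho$. Each induces such a coupling of the two empirical outcome laws. Conversely, each such coupling of the outcomes lifts to the indices, by choosing independently and uniformly among equal values. Thus $\hat\theta^\pm(\rho)$ are the sharp bounds for $\hat F_1,\hat F_0$. Changing one marginal at a time proves the first inequality.

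Now condition on all features and treatments. The outcomes of the neighbors are independent. By Assumption~\ref{hyp:causal}, $\bar F_t=\E\hat F_t$ is within $\omega(r)$ of $F_{t,x}$. Let $z_j=\bar F_t^{-1}(j/k)$ for $1\le j<k$. By monotonicity, $\|\hat F_t-\bar F_t\|_\infty\le s+1/k$ as soon as
\[
\hat F_t(z_j-)-\bar F_t(z_j-)\le s\quad\text{and}\quad\bar F_t(z_j)-\hat F_t(z_j)\le s\qquad\text{for all }j.
\]
By Hoeffding's inequality and a union bound, these conditions hold in both arms with probability at least $1-4ke^{-2ks^2}$. Take $s^2=\log(4k/p)/(2k)$. \qed

\subsection{Proof of Theorem~\ref{thm:policy}}

Theorem~\ref{thm:main}, applied to both orderings of the arms, gives $|\theta-\CPTE|\le\ell(\rho)$ and $|\theta_L-q_L|\le\ell(\rho)$. This proves the bound on the values. It also gives $|\delta_{\rm ind}-\delta|\le2\ell(\rho)$, where $\delta_{\rm ind}=\theta-\theta_L$.

The rule $\xi^\star$ loses $|\delta_{\rm ind}|$ where it differs from $\one\{\delta_{\rm ind}>0\}$, and nothing elsewhere. Where they differ, $\delta\,\delta_{\rm ind}\le0$, so $|\delta_{\rm ind}|\le2\ell(\rho)-|\delta|$. Hence
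\[
\operatorname{Reg}(\xi^\star)\le\E\big(2\ell(\rho)-|\delta(X)|\big)_+=\int_0^{2\ell(\rho)}\Prob(|\delta(X)|\le t)\,dt,
\]
which gives \eqref{eq:regret}.

For the converse, consider a randomized trial in which $X$ is symmetric on $[-1,1]$ and $\Prob(|X|\le t)=\min(1,Ct^\alpha)$. Given $X=x$, let $(U,U')$ have uniform marginals on $[0,1]$, and set $Y(0)=U'$. Using an independent coin, set $Y(1)=2\operatorname{sgn}(x)$ with probability $|x|$, and $Y(1)=U$ otherwise. The observed law does not depend on the coupling of $(U,U')$. Also $\delta(x)=x$, so the margin condition holds.

Given a policy $\xi$, couple $(U,U')$ by \eqref{eq:copula}, with the minus sign where $\xi(x)=1$ and the plus sign where $\xi(x)=0$. Then $\mc(P_x)\le\rho$. With $\varepsilon=2\rho L/\pi$, we have
\[
\delta_{\rm ind}(x)=x+(1-2\xi(x))(1-|x|)\,\varepsilon.
\]
The policy thus loses at least $(\varepsilon-(1+\varepsilon)|x|)_+$ at $x$. For small $\rho$, integration gives
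\[
\operatorname{Reg}(\xi)\ge\frac{C\varepsilon^{1+\alpha}}{(1+\alpha)(1+\varepsilon)^\alpha}.
\]
Since $\varepsilon\to0$ and $\varepsilon/(2\ell(\rho))\to1$, the proof is complete. \qed

\end{document}
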